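# A VARIABLE METRIC ALGORITHM FOR STOCHASTIC QUASIGRADIENTS GIVEN IN AN UNKNOWN BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unconstrained minimization of a convex, possibly nonsmooth, function of $n$ variables. Function values are unavailable, and each stochastic quasigradient is observed only after multiplication by a fixed, unknown, nonsingular matrix. Suppose that the quasigradients have second moments at most $G^2$ and that all $\varepsilon$-optimal points lie in a known ball of radius $R$. A variable metric algorithm with rank-one updates then finds an $\varepsilon$-optimal point with probability $3/4$ from $O(nG^2R^2/\varepsilon^2)$ observations, whatever the matrix. For $\varepsilon\le GR/8$ this is optimal up to an absolute constant. The algorithm also adapts to an unknown ellipsoid containing a level set, given a rough bound on its axes and position that enters logarithmically. A second, costlier algorithm uses bounds on the norms of the matrix and its inverse. It replaces $G^2$ by the variance of the noise, at the price of a logarithmic factor and an additive term polynomial in $n$ and in the same logarithm.

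## 1. Introduction

Stochastic quasigradient algorithms [10] apply to nonsmooth problems and have cheap steps, but their speed depends heavily on the coordinates. Uryas'ev [20] proposed to multiply the quasigradient by a general square matrix, and to adjust this matrix by nonsymmetric rank-one corrections. He proved almost sure convergence for nonsmooth convex functions. His theorem gives no rate, and its condition (14) makes the step taken with the inherited matrix asymptotically negligible. It therefore leaves open how far such corrections can repair a bad matrix. The idea is now called hypergradient descent [1]; rates for smooth functions can be found in [11,22].

For smooth problems the repair can be complete. Newton's method for the equation $H\nabla f(x)=0$ generates the same points for every nonsingular $H$ [7]. We ask whether this invariance is compatible with a global rate when the function is nonsmooth and the observations are noisy. The algorithm is thus given only the products $H\xi$ of the quasigradients $\xi$ with an unknown matrix, which may be nonsymmetric, indefinite and arbitrarily ill-conditioned. This situation also arises directly. If a loss depends on $x$ through an unknown nonsingular linear map $A$, and its quasigradient is measured at the output of the map, then $H=(A^{\mathrm T})^{-1}$.

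Stochastic versions of Newton's method [14,18,21] estimate a Jacobian, and their asymptotic theory requires differentiability. Full-matrix methods for nonsmooth problems [8,16] adapt to the geometry, and stochastic cutting plane methods [15] need $\tilde O(n\sigma^2R^2/\varepsilon^2+n)$ observations for noise variance $\sigma^2$. Both use the quasigradient itself and move in the wrong direction already for $H=-I$. The theory of mismatched adjoints [6] assumes that the perturbed problem remains monotone. We know of no earlier complexity bound for a nonsmooth function and an arbitrary unknown $H$.

We prove three results, for quasigradients with bounded second moments.

* If the $\varepsilon$-optimal set lies in a known ball of radius $R$ and $\varepsilon\le GR/8$, the complexity is of order exactly $nG^2R^2/\varepsilon^2$ (theorems 2 and 5). For known $H$ the classical order is $G^2R^2/\varepsilon^2$ [17], so complete ignorance of the matrix costs the factor $n$. The algorithm has no stepsize and uses $O(n^2)$ operations per observation.
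* With other parameters, the same algorithm competes with every ellipsoid, within a prescribed range of scales, that is centred at a minimizer and contains a level set. The range enters only logarithmically (theorem 3).
* Given bounds on $\|H\|$ and $\|H^{-1}\|$, a second algorithm needs $\tilde O(n\sigma^2R^2/\varepsilon^2+n^6)$ observations under the ball assumption. These bounds and $G$ enter only logarithmically (theorem 4). The first term is optimal up to a logarithm. We make no such claim for the second.

Bounded level sets are assumed in all the upper bounds, and trial points may lie far outside the given ball.

Several ingredients are borrowed. Moving to the root of an updated affine model is the principle of [4,14]. Making each increment orthogonal to an accumulated sum goes back to Blackwell [3], and this orthogonality was observed for self-tuning regulators in [2]. Fixed points of learned linear maps are used in [13]. Our determinant arguments follow those for space dilation [19] and the second-order perceptron [5]. Here these ideas are combined in homogeneous coordinates, where the model needs no safeguard and satisfies an exact matrix identity from which $H$ cancels.

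## 2. Basic idea of the algorithm

The problem is

$$f(x)\to\min_{x\in\mathbb R^n},\tag{1}$$

where $f$ is finite and convex and has a minimizer $x^*$. Put

$$F(x)=f(x)-f(x^*),\qquad X_\varepsilon=\{x:F(x)\le\varepsilon\},\qquad U_R=\{x:\|x\|\le R\}.$$

At iteration $s$ the algorithm selects a point $x^s$. Let $E_s$ denote expectation conditional on the history up to and including this selection. A stochastic quasigradient is a random vector $\xi^s$ whose mean $g^s=E_s\xi^s$ satisfies

$$\langle g^s,x^s-x^*\rangle\ge F(x^s).\tag{2}$$

This holds, in particular, if $g^s\in\partial f(x^s)$. The algorithm observes only

$$\zeta^s=H\xi^s,\tag{3}$$

where the nonsingular $n\times n$ matrix $H$ is fixed and unknown.

For matrices, $\langle A,B\rangle=\operatorname{tr}A^{\mathrm T}B$. The operator norm is $\|A\|$, the Frobenius norm is $\|A\|_F$, and the sum of the singular values is $\|A\|_1$. For positive definite $Q$ we write $\|y\|_Q^2=\langle Qy,y\rangle$.

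The correction in [20] is proportional to the product of a new quasigradient and the transposed old one. It vanishes on average when the new quasigradient is uncorrelated with the last step. This property survives multiplication of the quasigradients by a nonsingular matrix. We use the same property with the position in place of the step.

Represent a point by a unit vector $u=(v,\tau)\in\mathbb R^n\times\mathbb R$ with $\tau>0$, so that $x=Rv/\tau$. Introduce the $n\times(n+1)$ matrix

$$P=(RI,\,-x^*).$$

Then

$$\sum_s\tau_s\langle\xi^s,x^s-x^*\rangle=\Big\langle P,\sum_s\xi^su^{s\mathrm T}\Big\rangle.\tag{4}$$

By (2), we should keep the last sum small.

We can compute $M^s=\sum_{j<s}\zeta^ju^{j\mathrm T}$. This matrix has more columns than rows, so it has a unit null vector. If that vector is taken as $u^s$, the cross terms vanish:

$$M^{s+1}(M^{s+1})^{\mathrm T}=M^sM^{s\mathrm T}+\zeta^s\zeta^{s\mathrm T}.$$

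The matrix $H$ cancels from this identity. Hence, for bounded quasigradients, the sum (4) over $N$ iterations is $O(\sqrt N)$. Remote points have small weights $\tau_s$, but they cannot be frequent, because $F$ grows at least linearly outside a bounded level set.

Euclidean normalization of $u^s$ suits a round level set. To adapt to other shapes, we normalize with a matrix built from the previous points.

## 3. Formal description of the algorithm and the basic inequality

The parameters are the number of iterations $N$, a length $R>0$, and numbers $\gamma\in[0,1]$ and $b\ge1$. The shift $\delta=N^{-1/2}$ keeps the trial points finite.

**ALGORITHM 1**

**Step 1** Set $s=1$, $\Theta^1=0\in\mathbb R^{n\times(n+1)}$ and $V^1=I\in\mathbb R^{(n+1)\times(n+1)}$.

**Step 2** Find $u^s=(v^s,\tau_s)$ such that

$$\Theta^su^s=0,\qquad\tau_s\ge0,\qquad\max\{\langle(V^s)^{-1}u^s,u^s\rangle,\ \tau_s^2/b^2\}=1.$$

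**Step 3** Set $w_s=\tau_s+\delta$ and $x^s=Rv^s/w_s$. Observe $\zeta^s$ at $x^s$.

**Step 4** Compute

$$V^{s+1}=V^s+\gamma u^su^{s\mathrm T},\qquad\Theta^{s+1}=\Theta^s+\zeta^su^{s\mathrm T}(V^{s+1})^{-1}.$$

**Step 5** If $s<N$, increase $s$ by one and return to step 2. Otherwise output $\bar x=\sum_sw_sx^s/\sum_sw_s$.

All estimates below hold for any measurable choice in step 2. One choice is a multiple of the last column of the orthogonal factor in a full QR factorization of $\Theta^{s\mathrm T}$. This factorization and $(V^s)^{-1}$ can be updated in $O(n^2)$ operations [12].

To see the variable metric, let $B^s$ consist of the first $n$ columns of $\Theta^s$. Put $z^s=Rv^s/\tau_s$ and

$$\lambda_s=\langle(V^{s+1})^{-1}u^s,u^s\rangle\le1.$$

Step 4 gives $\Theta^{s+1}u^s=\lambda_s\zeta^s$. Thus, whenever $\tau_s>0$ and $B^{s+1}$ is nonsingular,

$$z^{s+1}=z^s-(R\lambda_s/\tau_s)(B^{s+1})^{-1}\zeta^s.$$

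Apart from the shift $\delta$, this is an iteration of the form considered in [20].

Step 3 implies

$$w_s(x^s-x^*)=Pu^s-\delta x^*.\tag{5}$$

The next statement uses neither convexity nor any probabilistic assumption.

**THEOREM 1**

Let $\xi^1,\xi^2,\dots$ be arbitrary vectors, let (3) hold, and put $Z_t=\sum_{s\le t}\xi^s\xi^{s\mathrm T}$. Then, for every $t\le N$,

$$\sum_{s\le t}\langle\xi^s,Pu^s\rangle\le\big\|Z_t^{1/2}P(V^{t+1})^{1/2}\big\|_1.\tag{6}$$

If the choice in step 2 depends on $\Theta^s$ only through its null space, then the points $x^s$ do not depend on $H$.

*Proof*

Since $\Theta^su^s=0$, we have $\Theta^sV^{s+1}=\Theta^sV^s$. Step 4 therefore gives

$$\Theta^{s+1}V^{s+1}=\Theta^sV^s+\zeta^su^{s\mathrm T},$$

$$\Theta^{s+1}V^{s+1}(\Theta^{s+1})^{\mathrm T}=\Theta^sV^s\Theta^{s\mathrm T}+\lambda_s\zeta^s\zeta^{s\mathrm T}.$$

Write $V=V^{t+1}$ and $J=H^{-1}\Theta^{t+1}V^{1/2}$. Summation yields

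$$JV^{1/2}=\sum_{s\le t}\xi^su^{s\mathrm T},\qquad JJ^{\mathrm T}=\sum_{s\le t}\lambda_s\xi^s\xi^{s\mathrm T}\preceq Z_t.$$

By the second relation, $J=Z_t^{1/2}J_0$ with $\|J_0\|\le1$. By the first, the left side of (6) equals

$$\langle J,PV^{1/2}\rangle=\langle J_0,Z_t^{1/2}PV^{1/2}\rangle.$$

This proves (6).

The matrices $\Theta^s$ and $H^{-1}\Theta^s$ have the same null space, and the recursion for $H^{-1}\Theta^s$ does not contain $H$. The last assertion follows by induction. □

## 4. Convergence of the algorithm

We begin with the case where a ball containing $X_\varepsilon$ is known.

**THEOREM 2**

Let (2) and (3) hold, and let

$$X_\varepsilon\subset U_R,\tag{7}$$

$$E_s\|\xi^s\|^2\le G^2\quad\text{a.s.},\qquad s=1,\dots,N.\tag{8}$$

Then algorithm 1 with $\gamma=0$ and $b=1$ satisfies

$$\Pr\{F(\bar x)>\varepsilon\}\le\frac{10R}{\varepsilon N}\,E\operatorname{tr}Z_N^{1/2}\le\frac{10GR}{\varepsilon}\sqrt{\frac nN}.\tag{9}$$

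*Proof*

We first account for the remote points.

**LEMMA 1**

Let (7) hold. Let $u^s=(v^s,\tau_s)$ be unit vectors with $\tau_s\ge0$, and put $w_s=\tau_s+\delta$ and $x^s=Rv^s/w_s$, where $\delta>0$. Let $\bar x$ be the average of the points $x^s$ with weights $\alpha_sw_s$, where $\alpha_s>0$. If $F(\bar x)>\varepsilon$, then

$$\sum_s\alpha_sw_sF(x^s)>\frac\varepsilon4\sum_s\alpha_s.$$

*Proof*

If $q=F(x)/\varepsilon>1$, convexity gives $z=x^*+(x-x^*)/q\in X_\varepsilon$. Hence

$$\|x\|=\|qz-(q-1)x^*\|\le(2q-1)R.$$

If $q\le1$, then $\|x\|\le R$. In both cases $1+\|x\|/R\le2+2q$, and so

$$1\le\tau_s+\|v^s\|\le w_s(1+\|x^s\|/R)\le2w_s+2w_sF(x^s)/\varepsilon.$$

Multiply by $\alpha_s$ and sum. If $F(\bar x)>\varepsilon$, convexity gives $\sum\alpha_sw_s<\varepsilon^{-1}\sum\alpha_sw_sF(x^s)$, and the assertion follows. □

Put $S_t=\sum_{s\le t}w_sF(x^s)$. With the present parameters, $V^s=I$ and $\|u^s\|=1$. Also $\|P\|^2=R^2+\|x^*\|^2\le2R^2$, and

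$$\delta\sum_s\|\xi^s\|\le(\operatorname{tr}Z_N)^{1/2}\le\operatorname{tr}Z_N^{1/2}.$$

From (2), (5) and (6) we obtain

$$ES_N\le E\sum_s\langle\xi^s,Pu^s-\delta x^*\rangle\le(\sqrt2+1)R\,E\operatorname{tr}Z_N^{1/2}.$$

By lemma 1 with $\alpha_s=1$, the event $F(\bar x)>\varepsilon$ implies $S_N>\varepsilon N/4$. Markov's inequality gives the first estimate in (9). The second follows from (8) and $\operatorname{tr}Z_N^{1/2}\le(n\operatorname{tr}Z_N)^{1/2}$. □

The trace in (9) is the quantity that governs full-matrix AdaGrad [8]. Here it is attained without matrix square roots and without observing the vectors that define it.

We now replace the known ball by an unknown ellipsoid.

**THEOREM 3**

Let (2) and (3) hold. Choose $\kappa\ge3$, put $m=24(n+1)\ln(\kappa N)$, and suppose that $N\ge m$. Run algorithm 1 with $\gamma=m/N$ and $b=\kappa^2$. Let $Q$ be any positive definite matrix, and $\Delta,G_Q$ any positive numbers, such that

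$$X_\Delta\subset\{x:\|x-x^*\|_Q\le1\},\tag{10}$$

$$E_s\|\xi^s\|_{Q^{-1}}^2\le G_Q^2\quad\text{a.s.},\qquad s=1,\dots,N,\tag{11}$$

$$\kappa^{-2}I\preceq R^2Q\preceq\kappa^2I,\qquad\|x^*\|\le\kappa R.\tag{12}$$

Then, for every $\varepsilon\in(0,\Delta]$,

$$\Pr\{F(\bar x)>\varepsilon\}\le\frac{G_Q}{\sqrt N}\left(\frac{10\sqrt m}{\varepsilon}+\frac{3m}{\Delta}\right).\tag{13}$$

*Proof*

Keep the notation $S_t$, with $S_0=0$, and put

$$\Psi_s=\operatorname{tr}(QPV^sP^{\mathrm T}),\qquad S_*=\varepsilon bN/2,\qquad K=\sqrt{10m}+m\varepsilon/\Delta.$$

Since $48\le m\le N$, we have $21\le K\le2N$. Step 2 implies $u^su^{s\mathrm T}\preceq V^s$. Therefore

$$\|Pu^s\|_Q^2\le\Psi_s,\qquad\Psi_{s+1}=\Psi_s+\gamma\|Pu^s\|_Q^2\le2\Psi_s.\tag{14}$$

**LEMMA 2**

If $0\le t\le N$ and $S_t\le S_*$, then $\Psi_{t+1}\le b^2K^2$.

*Proof*

By (12), $\|x^*\|_Q\le b$ and

$$\Psi_1=R^2\operatorname{tr}Q+\|x^*\|_Q^2\le mb^2.$$

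Convexity and (10) give $\|x-x^*\|_Q\le1+F(x)/\Delta$ for all $x$. Since $w_s\le2b$, equality (5) yields

$$\|Pu^s\|_Q\le3b+w_sF(x^s)/\Delta.$$

For nonnegative numbers, $p\le a+c$ implies $p^2\le a^2+2pc$. Together with (14), this gives

$$\|Pu^s\|_Q^2\le9b^2+2\sqrt{\Psi_s}\,w_sF(x^s)/\Delta.$$

The sequence $\Psi_s$ is nondecreasing, so summation gives

$$\Psi_{t+1}\le10mb^2+2\gamma\sqrt{\Psi_{t+1}}\,S_t/\Delta.$$

Hence $\sqrt{\Psi_{t+1}}\le b\sqrt{10m}+2\gamma S_*/\Delta=bK$. □

**LEMMA 3**

If $S_N\le S_*$, then $F(\bar x)\le\varepsilon$.

*Proof*

Append the row $(0,\dots,0,1)$ to $P/R$. The resulting square matrix $\tilde P$ has determinant one.

Consider the two diagonal blocks of $\tilde PV^{N+1}\tilde P^{\mathrm T}$. By (12) and lemma 2, the upper $n\times n$ block has norm at most $\kappa^2\Psi_{N+1}\le4N^2\kappa^6$. The last diagonal entry is

$$1+\gamma\sum_s\tau_s^2\le1+mb^2\le4N^2\kappa^6.$$

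The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus

$$\ln\det V^{N+1}\le(n+1)\ln(4N^2\kappa^6)\le m/4.$$

Whenever $\tau_s<b$, step 2 gives $\langle(V^s)^{-1}u^s,u^s\rangle=1$, and $\ln\det V^s$ increases by $\ln(1+\gamma)\ge\gamma/2$. It never decreases. There are therefore at most $m/(2\gamma)=N/2$ such iterations. Consequently $\sum_sw_s\ge bN/2$, and $F(\bar x)\le S_N/\sum_sw_s\le\varepsilon$. □

Let $\nu$ be the first $t$ with $S_t>S_*$, or $\nu=N$ if there is none. The event $\{\nu\ge s\}$ is determined before $\xi^s$ is drawn. Since $S_{\nu-1}\le S_*$, lemma 2 and (14) give $\Psi_{\nu+1}\le2b^2K^2$.

Apply (6) and the inequality $\|AB\|_1\le\|A\|_F\|B\|_F$, with $A=Z_\nu^{1/2}Q^{-1/2}$ and $B=Q^{1/2}P(V^{\nu+1})^{1/2}$. We obtain

$$\sum_{s\le\nu}\langle\xi^s,Pu^s\rangle\le\sqrt2\,bK\Big(\sum_{s\le N}\|\xi^s\|^2_{Q^{-1}}\Big)^{1/2}.$$

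By (2), (5) and (11),

$$ES_\nu\le\sqrt2\,bKG_Q\sqrt N+\delta NG_Qb\le\tfrac32\,bKG_Q\sqrt N.$$

Lemma 3 and Markov's inequality now give

$$\Pr\{F(\bar x)>\varepsilon\}\le\Pr\{S_\nu>S_*\}\le\frac{3G_QK}{\varepsilon\sqrt N},$$

which implies (13). □

The algorithm does not use $Q$, $\Delta$, $G_Q$ or $\varepsilon$. The ordinary method, given $H$ and $Q$ and started inside the ellipsoid, has the error bound $O(G_Q/\sqrt N)$. Once $N$ exceeds a sufficiently large constant multiple of $(mG_Q/\Delta)^2$, estimate (13) reproduces this bound within the factor $O(\sqrt m)$.

Since the level $\Delta$ is free, (13) also gives faster rates. Suppose that $E_s\|\xi^s\|^2_{B^{-1}}\le G_B^2$ for an unknown positive definite $B$, and that $\kappa$ is large enough for (12) in each of the following cases.

* If $F(x)\ge\|x-x^*\|_B$, take $\Delta=\varepsilon$ and $Q=B/\varepsilon^2$. The failure probability is at most $13G_Bm/\sqrt N$, so the cost is polylogarithmic in $1/\varepsilon$.
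* If $F(x)\ge\|x-x^*\|_B^2$ on $X_\Delta$ with $\Delta=\varepsilon\sqrt m$, take $Q=B/\Delta$. The failure probability is at most $13G_Bm^{3/4}/\sqrt{\varepsilon N}$.

Almost sure convergence requires no numerical information about the problem.

**COROLLARY 1**

Let the set $X_0$ of minimizers be nonempty and bounded, and let (2), (3) and (8) hold in every run. For all large $k$, let $\bar x_k$ be the output in theorem 3 with $R=1$ and $\kappa=N=2^k$. Then the distance from $\bar x_k$ to $X_0$ tends to zero almost surely.

*Proof*

By convexity, $X_1$ is bounded. Thus (10) and (11) hold with $\Delta=1$ and a fixed multiple $Q$ of $I$, and (12) holds for large $k$. For each $\varepsilon\in(0,1]$, the bounds (13) are summable in $k$. The Borel–Cantelli lemma gives $F(\bar x_k)\to0$ a.s., and compactness of $X_1$ completes the proof. □

## 5. An algorithm for small noise

The constant $G$ includes the mean of the quasigradient, which may be much larger than the noise. To remove its influence, we use a variable metric in the space of matrices as well.

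The metric at iteration $s$ is defined by a positive definite $n\times n$ matrix $C^s$ and by $n\times(n+1)$ matrices $L^1,\dots,L^{s-1}$:

$$\|W\|_s^2=\langle\Sigma^sW,W\rangle=\operatorname{tr}(W^{\mathrm T}C^sW)+\beta\sum_{j<s}\langle W,L^j\rangle^2.$$

Here $\Sigma^s$ is a self-adjoint operator on a space of dimension $n(n+1)$. The first term records the noise, and the second dilates the space along estimates of the mean. Denote the dual norm by $|L|_s=\langle(\Sigma^s)^{-1}L,L\rangle^{1/2}$. For a unit vector $u$,

$$|\zeta u^{\mathrm T}|_s^2\le\langle(C^s)^{-1}\zeta,\zeta\rangle.\tag{15}$$

Given $N,R,G,\varepsilon$ and $\kappa\ge1$, define for this section

$$\delta=\frac{\varepsilon}{1000\,GR},\qquad\Lambda=\ln\frac{600N\kappa^4}{\delta^2},\qquad a=\frac{100n\Lambda}{N},\qquad\beta=n(n+1)a,\qquad c_0=\frac{\delta^2G^2}{\kappa^2}.$$

We use the convention $1/0=\infty$.

**ALGORITHM 2**

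**Step 1** Set $s=1$, $M^1=0$ and $C^1=c_0I$.

**Step 2** Find a unit null vector $u^s=(v^s,\tau_s)$, with $\tau_s\ge0$, of the matrix $(\Sigma^s)^{-1}M^s$. Set $w_s=\tau_s+\delta$ and $x^s=Rv^s/w_s$.

**Step 3** Make two observations $\zeta_0^s,\zeta_1^s$ at $x^s$. Compute

$$\alpha_s=\min\{1,\ 1/|\zeta_0^su^{s\mathrm T}|_s\},\qquad M^{s+1}=M^s+\alpha_s\zeta_1^su^{s\mathrm T},\qquad d_1^s=\zeta_1^s-\zeta_0^s.$$

**Step 4** Draw an independent $\chi_s\in\{0,1\}$ with $\Pr\{\chi_s=1\}=1/n$. If $\chi_s=0$, set $L^s=0$ and $d_2^s=0$. Otherwise let $\zeta_2^s$ be the mean of $n$ new observations at $x^s$, and set

$$L^s=\min\{\alpha_s,\ 1/|\zeta_2^su^{s\mathrm T}|_s\}\,\zeta_2^su^{s\mathrm T},\qquad d_2^s=\zeta_2^s-\zeta_0^s.$$

**Step 5** Compute $C^{s+1}=C^s+a\,d_1^sd_1^{s\mathrm T}+na\,d_2^sd_2^{s\mathrm T}$.

**Step 6** If $s<N$, increase $s$ by one and return to step 2. Otherwise output $\bar x=\sum_s\alpha_sw_sx^s/\sum_s\alpha_sw_s$.

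The expected number of observations is $3N$. The arithmetic work per iteration is polynomial in $n$.

**THEOREM 4**

Let (3) and (7) hold, with $\varepsilon\le GR$ and $\|H\|,\|H^{-1}\|\le\kappa$. Let the quasigradients drawn at $x^s$ be conditionally independent, with a common mean $g^s$ satisfying (2), second moments at most $G^2$, and

$$E_s\|\xi-g^s\|^2\le\sigma^2\le G^2.$$

If

$$N\ge10^8\max\{n\Lambda\sigma^2R^2/\varepsilon^2,\ n^6\Lambda^2\},\tag{16}$$

then algorithm 2 satisfies $\Pr\{F(\bar x)>\varepsilon\}\le1/4$.

For the least $N$ satisfying (16), we have $\Lambda=O(\ln(2n\kappa GR/\varepsilon))$. In particular, with exact subgradients given in an unknown basis, the number of observations is polynomial in $n$ and in this logarithm.

*Proof*

Condition (16) gives

$$a\le na\le\beta\le0.02N^{-1/2}.\tag{17}$$

The operators $\Sigma^s$ are nondecreasing, $\Sigma^1=c_0I$, and

$$E\|\Sigma^{N+1}\|\le c_0+\kappa^2(4aN\sigma^2+\beta NG^2/n)\le6N\kappa^2G^2.$$

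Thus the event $\Omega_1=\{\|\Sigma^{N+1}\|\le c_0e^\Lambda\}$ has probability at least $0.99$. On this event,

$$\ln\frac{\det C^{N+1}}{\det C^1}\le n\Lambda,\qquad\ln\frac{\det\Sigma^{N+1}}{\det\Sigma^1}\le n(n+1)\Lambda.\tag{18}$$

**LEMMA 4**

On $\Omega_1$ we have $|M^{N+1}|_{N+1}^2\le3N$.

*Proof*

By step 2, for every vector $\zeta$,

$$|M^s+\zeta u^{s\mathrm T}|_s^2=|M^s|_s^2+|\zeta u^{s\mathrm T}|_s^2.\tag{19}$$

Put $q_s=\langle(C^s)^{-1}d_1^s,d_1^s\rangle$. The dual norms are nonincreasing in $s$, and $|\alpha_s\zeta_0^su^{s\mathrm T}|_s\le1$. Hence (15) and (19) give

$$|M^{s+1}|_{s+1}^2\le|M^s|_s^2+2+2q_s.$$

We need a second estimate for large $q_s$. For every $W$,

$$\langle W,M^{s+1}\rangle\le\|W\|_s\,|M^s+\alpha_s\zeta_0^su^{s\mathrm T}|_s+\|W^{\mathrm T}d_1^s\|,$$

$$\|W\|_{s+1}^2\ge\|W\|_s^2+a\|W^{\mathrm T}d_1^s\|^2.$$

The Cauchy–Schwarz inequality and (19) yield

$$|M^{s+1}|_{s+1}^2\le|M^s|_s^2+1+1/a.$$

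The increment is therefore at most

$$2+(2/a)\min\{aq_s,1\}\le2+(4/a)\ln(1+aq_s).$$

Since $\det C^{s+1}\ge(1+aq_s)\det C^s$, the first bound in (18) shows that the increments sum to at most $2N+4n\Lambda/a\le3N$. □

**LEMMA 5**

There is an event $\Omega_2$ of probability at least $0.99$ such that $\sum_s\alpha_s\ge N/2$ on $\Omega_1\cap\Omega_2$.

*Proof*

Let $i_s$ be the indicator of $\alpha_s<1$. Suppose that $i_s\chi_s=1$, so that $|\alpha_s\zeta_0^su^{s\mathrm T}|_s=1$. There are two possibilities.

(1) If $|\alpha_s\zeta_2^su^{s\mathrm T}|_s\ge1/2$, then $|L^s|_s\ge1/2$. Hence $\ln\det\Sigma^s$ increases by at least $\ln(1+\beta/4)\ge\beta/5$.

(2) Otherwise the triangle inequality and (15) give $\langle(C^s)^{-1}d_2^s,d_2^s\rangle\ge1/4$. Hence $\ln\det C^s$ increases by at least $na/5$.

By (18), on $\Omega_1$ each possibility occurs at most $5\Lambda/a$ times. Thus $n\sum_si_s\chi_s\le N/10$.

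The martingale sum $\sum_si_s(1-n\chi_s)$ has variance at most $nN$. Let $\Omega_2$ be the event that it does not exceed $0.4N$. By Chebyshev's inequality, $\Pr(\Omega_2)\ge1-7n/N\ge0.99$. On $\Omega_1\cap\Omega_2$ we have $\sum_si_s\le N/2$, which proves the lemma. □

Put $\xi_i^s=H^{-1}\zeta_i^s$ and

$$e_s=w_s\langle g^s,x^s-x^*\rangle\ge w_sF(x^s)\ge0,\qquad S=\sum_s\alpha_se_s.$$

By (5), $\langle\xi_i^s,Pu^s\rangle=e_s+\eta_i^s$, where

$$\eta_i^s=\langle\xi_i^s-g^s,Pu^s\rangle+\delta\langle g^s,x^*\rangle.$$

The matrix $W^*=(H^{-1})^{\mathrm T}P$ satisfies

$$\langle W^*,\zeta_i^su^{s\mathrm T}\rangle=e_s+\eta_i^s.\tag{20}$$

Write $\psi=\|W^*\|_{N+1}$ and $r_s=\langle W^*,L^s\rangle$. Since $|L^s|_s\le1$, we have $|r_s|\le\psi$. If $\chi_s=1$, then (20) gives $|r_s|\le|\eta_2^s|+\alpha_se_s$, and consequently

$$r_s^2\le(\eta_2^s)^2+2\psi\alpha_se_s.$$

Define

$$D=\operatorname{tr}(W^{*\mathrm T}C^{N+1}W^*)+\beta\sum_{s:\chi_s=1}(\eta_2^s)^2.$$

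Then $\psi^2\le D+2\beta\psi S$, so $\psi\le\sqrt D+2\beta S$. On $\Omega_1$, lemma 4 and (20) give

$$S+\sum_s\alpha_s\eta_1^s=\langle W^*,M^{N+1}\rangle\le\sqrt{3N}\,(\sqrt D+2\beta S).$$

By (17), $2\beta\sqrt{3N}\le1/2$. Therefore, on $\Omega_1$,

$$S\le Y\overset{\text{def}}{=}2\sqrt{3ND}+2\Big|\sum_s\alpha_s\eta_1^s\Big|.\tag{21}$$

It remains to estimate $EY$. Using $\|P\|^2\le2R^2$ and the averaging in step 4, we find

$$\begin{aligned}ED&\le2R^2(n\kappa^2c_0+4aN\sigma^2)+\frac{\beta N}{n}\Big(\frac{2R^2\sigma^2}{n}+\delta^2G^2R^2\Big)\\&\le12aN\sigma^2R^2+3N\delta^2G^2R^2.\end{aligned}$$

The weight $\alpha_s$ is conditionally independent of $\xi_1^s$. Thus the terms $\alpha_s\langle\xi_1^s-g^s,Pu^s\rangle$ are martingale differences, and

$$E\Big|\sum_s\alpha_s\eta_1^s\Big|\le\sigma R\sqrt{2N}+N\delta GR.$$

Substituting the value of $a$, we obtain

$$EY\le123\,\sigma R\sqrt{n\Lambda N}+8N\delta GR.$$

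On $\Omega_1\cap\Omega_2$, lemmas 1 and 5 and inequality (21) show that $F(\bar x)>\varepsilon$ implies $Y>\varepsilon N/8$. Hence, by (16),

$$\Pr\{F(\bar x)>\varepsilon\}\le0.02+\frac{8EY}{\varepsilon N}\le0.02+0.1+0.064<\frac14.\qquad\square$$

## 6. A lower bound

The factor $n$ cannot be removed, even for orthogonal $H$ and unbiased subgradients generated by independent samples. The same factor is known for optimization from pairs of function values [9]. Our proof shows that an unknown rotation leaves only one useful number in each observation.

**THEOREM 5**

Let $n\ge1$ and $0<\varepsilon\le GR/8$. Consider any randomized method that chooses arbitrary trial points and receives the observations (3). Suppose that, on each problem satisfying (7) and (8) with $E_s\xi^s\in\partial f(x^s)$, its expected number of observations is at most

$$\frac{nG^2R^2}{6400\,\varepsilon^2}.$$

Then there is such a problem, with orthogonal $H$, on which its output $\bar x$ satisfies $\Pr\{F(\bar x)>\varepsilon\}>1/3$.

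*Proof*

Put $\mu=8\varepsilon/R$ and $p=\mu^2/G^2\le1$. Draw $x^*$ uniformly from the sphere of radius $R/2$. Independently, draw $H$ from the Haar distribution on the orthogonal group. Let

$$f(x)=\mu\|x-x^*\|,\qquad\xi^s=\omega_s\,\frac\mu p\,\frac{x^s-x^*}{\|x^s-x^*\|},$$

with $\xi^s=0$ if $x^s=x^*$. Here the $\omega_s\in\{0,1\}$ are independent, with $\Pr\{\omega_s=1\}=p$. Then $E_s\xi^s\in\partial f(x^s)$ and (8) holds. The set $X_\varepsilon$ is the ball of radius $R/8$ about $x^*$, so (7) holds.

Call an observation active if $\omega_s=1$, and put $k=\lfloor n/10\rfloor$. The expected number of active observations is $p$ times the expected total, and so is at most $n/100$. More than $k$ occur with probability at most $0.1$. At this cost in probability, we may stop the method before it receives active observation number $k+1$.

Let $y^1,y^2,\dots$ be the points of the active observations, and put $d^j=y^j-x^*$. Condition on $x^*$ and on the history up to the selection of $y^j$. By invariance of the Haar distribution, $Hd^j$ is then the sum of two vectors. The first is a linear combination of $Hd^1,\dots,Hd^{j-1}$. The second is uniform on a sphere in the orthogonal complement of their span. The coefficients and the radius are determined by the inner products

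$$\langle d^i,d^l\rangle=\langle y^i,y^l\rangle-\langle y^i,x^*\rangle-\langle y^l,x^*\rangle+R^2/4,\qquad i,l\le j.$$

The joint distribution of $x^*$ and the output can therefore be reproduced by a randomized procedure that learns only $k$ adaptively chosen linear measurements of $x^*$. By orthogonalizing, and adding measurements if necessary, we may assume that there are exactly $k$ measurement vectors and that they are orthonormal.

Let $x'$ be the projection of $x^*$ onto their span. By rotational invariance, applied after each measurement, the measurements have the distribution of the first $k$ coordinates of $x^*$. Given the whole record, $x^*-x'$ is uniform on a sphere in the orthogonal complement, of radius

$$r=(R^2/4-\|x'\|^2)^{1/2}.$$

Since $E\|x'\|^2=kR^2/(4n)$, Markov's inequality gives

$$\Pr\{r\le R/8\}\le\frac{16k}{15n}<0.11.$$

If $r>R/8$, a ball of radius $R/8$ cannot contain two opposite points of this sphere. The conditional probability of success is then at most $1/2$. Altogether, the original method succeeds with probability at most

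$$0.1+0.11+\tfrac12\cdot0.89<\tfrac23.$$

The same bound holds for some fixed pair $(x^*,H)$. □

Theorems 2 and 5 determine the complexity up to an absolute constant. Applying the construction with $\sigma$ in place of $G$ shows that the first term of (16) is optimal up to the factor $\Lambda$ when $\varepsilon\le\sigma R/8$. We do not know the smallest possible second term, or whether condition (7) can be weakened to $\|x^*\|\le R$.
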